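# A Short Exchange Proof that the Pairwise Error Converse Equals the Meta-Converse under Matched Decoding

Claude

*Autonomous unpublished manuscript*

### Abstract

*Elkayam and Feder bounded the error probability of channel codes, from above and from below, through the tail $F(R)$ of a randomized pairwise error probability. They showed that under maximum likelihood decoding $F(R)$ equals, for every prior, the meta-converse of Polyanskiy et al. optimized over the output distribution. A short proof of this identity is given, for any channel with transition densities. The output distribution is obtained by conditioning the true channel output on a single event, and an arbitrary test is bounded by twice exchanging the transmitted word with one competitor. No likelihood thresholds, Neyman–Pearson lemma or duality are used. The accompanying bounds for a general channel and metric, with uniform tie breaking, are also proved.*

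## I. Introduction

Many converse bounds at finite block length follow from the meta-converse [1], which compares the channel with one whose output is independent of its input. Random coding bounds are instead stated through the probability $p$ that a random competitor beats the transmitted word. Elkayam and Feder [2] connected the two. They resolved ties by a dither, set $F(R)=\Pr\{p\ge e^{-R}\}$, and proved that for matched decoding and every prior $Q$,

$$F(R)=\sup_{Q_Y}\beta_{1-e^{-R}}(Q\times Q_Y,\;QW). \tag{1}$$

The difficult direction is to find an output distribution $Q_Y$ against which no test does appreciably better than $F(R)$. In [2] one solves, at each output, for a likelihood threshold and a randomization parameter. The thresholds are normalized into a distribution, the event $\{p\ge e^{-R}\}$ is identified as a likelihood ratio test, and the Neyman–Pearson lemma is applied. The recent treatment on standard Borel alphabets [3, Theorem 5] takes the same steps, and must also check that the normalization is finite.

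For finite alphabets, the same thresholds arise from a variational formula for $\beta$ [4]. Vazquez-Vilar *et al.* [5] treat the prior of a fixed code, both by Lagrange duality and by an explicit optimal test. The saddle point and linear programming structure of the meta-converse were developed in [6] and [7].

In this paper the threshold construction is removed. We take for $Q_Y$ **the law of the channel output, given that $p$ falls just above $e^{-R}$**. This is a probability distribution by definition, so there is nothing to solve for and no measurability or integrability to check. A chain of three inequalities then bounds every test, with no separate case for ties. We assume only that the channel has transition densities, which the matched metric $\log W(y|x)$ already requires.

The identity, the dithered $p$ and the easy direction of (1) are due to [2]. Exchange arguments are classical in rearrangement inequalities, and one is used at a fixed output in [3, Theorem 6] for a different identity. The contribution here is the conditioned output distribution together with the two-word exchange, a combination we have not seen elsewhere.

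Section II fixes the setting, and Section III gives two properties of $p$. Sections IV and V-A recover the bounds of [2] for a general metric. Section V-B proves (1) and depends only on Sections II and III. Section VI discusses the argument. The appendix adds that the supremum in (1) is attained.

## II. Notation and Background

### A. Notation

The alphabets $\mathcal X,\mathcal Y$ are measurable spaces, $W$ is a channel between them, and $Q$ is a prior on $\mathcal X$. The joint law of input and output is $QW$. Logarithms are natural. We write $\mathbb E[V;A]$ for the expectation of $V\mathbf 1_A$.

### B. Decoding with a dither

A **metric** is a jointly measurable function $m:\mathcal X\times\mathcal Y\to[-\infty,\infty]$. The decoder picks a message uniformly among those whose codewords maximize $m(\cdot,y)$. Messages are equiprobable.

A **dithered word** is a pair $z=(x,u)\in\mathcal X\times[0,1]$. Let $\rho$ be the product of $Q$ and the uniform law on $[0,1]$. Say that $z'=(x',u')$ **beats** $z$ at $y$ if $m(x',y)>m(x,y)$, or if the two metrics are equal and $u'<u$. The decoder can be realized by giving the codewords independent uniform dithers and choosing the one that beats all others.

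For $Z'=(X',U')\sim\rho$, the **pairwise error probability** of [2] is

$$
\begin{aligned}
p(z,y)&=\Pr\{Z'\text{ beats }z\text{ at }y\}\\
&=\Pr\{m(X',y)>m(x,y)\}+u\Pr\{m(X',y)=m(x,y)\}.
\end{aligned}\tag{2}
$$

It is measurable by Fubini's theorem. Throughout, $Z=(X,U)\sim\rho$ is the transmitted word, $Y$ is the channel output for the input $X$, and the competitor $Z'$ is independent of $(Z,Y)$. Put

$$p=p(Z,Y),\qquad p'=p(Z',Y),\qquad F(R)=\Pr\{p\ge e^{-R}\}.$$

**Definition 1.** In the **matched case**, the channel has a jointly measurable density $W(y|x)$ with respect to a $\sigma$-finite measure $\mu$ on $\mathcal Y$, and $m(x,y)=\log W(y|x)$. For a discrete channel, $\mu$ is counting measure.

### C. Binary hypothesis testing

For probability measures $P_0,P_1$, let

$$\beta_\alpha(P_0,P_1)=\inf\{\mathbb E_{P_1}T:\ \mathbb E_{P_0}T\ge\alpha\},$$

where a **test** $T$ is a measurable function with values in $[0,1]$. Nothing about $\beta$ is used beyond this definition.

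## III. Properties of the Pairwise Error Probability

**Proposition 1.** *For any metric and any fixed $y$:*

1. *If $p(z,y)<p(z',y)$, then $m(x,y)\ge m(x',y)$.*
2. *$p(Z',y)$ is uniform on $[0,1]$.*

*Consequently, $p'$ is uniform and independent of $(Z,Y)$.*

*Proof.* If $m(x',y)>m(x,y)$, every word that beats $z'$ also beats $z$, so $p(z',y)\le p(z,y)$. This gives the first part.

Now draw $n+1$ independent words from $\rho$. Their dithers are almost surely distinct, so exactly one of them is beaten by all the others. By symmetry it is the first word with probability $1/(n+1)$. Conditioning on that word gives

$$\mathbb E\,[p(Z',y)^n]=\frac1{n+1},\qquad n\ge1.$$

These are the moments of the uniform law, and a law on $[0,1]$ is determined by its moments. The last assertion follows by conditioning on $(Z,Y)$. ∎

*Remark 1.* The second part is the randomized probability integral transform [2], [8]. The symmetry used to prove it is Bayes' classical billiard argument.

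## IV. Random Coding and the Clipped Union Bound

Let $P(R)=\mathbb E\min(1,e^Rp)$ and $E_r(R)=-\log P(R)$.

**Theorem 1.** *Consider any channel, metric and prior. The average error probability $\bar P_e$ of a code with $M\ge2$ words drawn independently from $Q$ satisfies, with $e^R=M-1$,*

$$(1-e^{-1})P(R)\le \bar P_e=\mathbb E\big[1-(1-p)^{M-1}\big]\le P(R). \tag{3}$$

*For every real $R$,*

$$P(R)=e^R\int_R^\infty F(t)e^{-t}\,dt\ \ge\ F(R). \tag{4}$$

*If $F$ is continuous at $R$, then $P'(R)=P(R)-F(R)$. If also $P(R)>0$, then*

$$F(R)=\big(1+E_r'(R)\big)P(R),\qquad -1\le E_r'(R)\le0. \tag{5}$$

*Proof.* Given $(Z,Y)$, each of the $n=M-1$ competitors beats $Z$ independently with probability $p$. This is the equality in (3). The two bounds follow from

$$(1-e^{-1})\min(1,np)\le 1-e^{-np}\le 1-(1-p)^n\le\min(1,np),$$

whose first step holds because $1-e^{-v}$ is increasing and concave. For (4), take expectations in

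$$\min(1,e^Rp)=e^R\int_R^\infty \mathbf 1_{\{p\ge e^{-t}\}}e^{-t}\,dt\ \ge\ \mathbf 1_{\{p\ge e^{-R}\}}.$$

Differentiating the equality in (4) gives $P'=P-F$. Hence $E_r'=F/P-1$, which yields (5). ∎

*Remark 2.* These are the achievable bounds of [2], with $1-e^{-1}$ in place of $1/2$. The estimate behind this constant is standard in randomized rounding; compare [9]. Jensen's inequality, applied to the dither in $P(R)$, gives the bound of [10].

## V. The Converse

### A. General metric

**Theorem 2** ([2]). *For any channel and metric, with uniform tie breaking, a code with $M$ words has error probability $\varepsilon=F(\log M)$, where $Q$ is the empirical distribution of its codewords. Hence $\varepsilon\ge\inf_QF(\log M)$.*

*Proof.* Fix the message and the output. Counting repetitions, let $a$ codewords have a larger metric than the transmitted one, and let $b\ge1$ have the same metric. Decoding succeeds with probability $\mathbf 1_{\{a=0\}}/b$. By (2), $Mp=a+Ub$, so this is also the conditional probability that $Mp<1$. Now average over the message and the output. ∎

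### B. Matched metric

The following lemma says that, of two words, the better ranked one is at least as likely to have been sent.

**Lemma 1** (Exchange). *In the matched case, let $f(z,z',y)\ge0$ be measurable and vanish unless $p(z,y)<p(z',y)$. Then*

$$\mathbb E f(Z,Z',Y)\ge\mathbb E f(Z',Z,Y).$$

*Proof.* The two sides are the integrals of $f(z,z',y)W(y|x)$ and of $f(z,z',y)W(y|x')$ against $\rho(dz)\rho(dz')\mu(dy)$. Where $f>0$, Proposition 1 gives $W(y|x)\ge W(y|x')$. ∎

We come to the main theorem.

**Theorem 3** ([2]). *In the matched case, for every prior $Q$ and every $R\ge0$,*

$$F(R)=\sup_{Q_Y}\beta_{1-e^{-R}}(Q\times Q_Y,\;QW).$$

With $s=e^{-R}$, the proof has two steps:

1. The event $\{p\ge s\}$ gives a test that meets the constraint for every $Q_Y$.
2. When $Q_Y$ is the law of $Y$ given $s<p\le r$, the constraint on a test is a statement about the competitor. Lemma 1 turns it into a statement about the transmitted word.

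*Proof.* By Proposition 1, the test $T(x,y)=\Pr\{p((x,U),y)\ge s\}$ has mean $1-s$ under every $Q\times Q_Y$. Its mean under $QW$ is $F(R)$. So the supremum is at most $F(R)$.

For the other direction, note that $\{z:p(z,y)=s\}$ is $\rho$-null for each $y$. Since $(Z,Y)$ has a density with respect to $\rho\times\mu$, we get $F(R)=\Pr\{p>s\}$. This vanishes if $s=1$, so assume $s<1$.

Fix $r\in(s,1]$ and let $B=\{s<p\le r\}$. Let $Q_Y$ be the law of $Y$ given $B$, or any distribution if $\Pr\{B\}=0$. Take any test whose mean under $Q\times Q_Y$ is at least $1-s$, and write $T=T(X,Y)$ and $T'=T(X',Y)$. As $X'$ is independent of $(Z,Y)$, the constraint and Proposition 1 give

$$\mathbb E[T';\,B]\ \ge\ (1-s)\Pr\{B\}\ =\ \Pr\{B,\ p'>s\}.$$

Subtracting $\mathbb E[T';\,B,\ p'>s]$ from both sides,

$$\mathbb E[T';\,B,\ p'\le s]\ \ge\ \mathbb E[1-T';\,B,\ p'>s]. \tag{6}$$

Therefore

$$
\begin{aligned}
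(r-s)\,\mathbb E[T;\ p\le s]
&\overset{(a)}{=}\mathbb E[T;\ p\le s<p'\le r]\\
&\overset{(b)}{\ge}\mathbb E[T';\ p'\le s<p\le r]\\
&\overset{(c)}{\ge}\mathbb E[1-T';\ s<p\le r<p']\\
&\overset{(b)}{\ge}\mathbb E[1-T;\ s<p'\le r<p]\\
&\overset{(a)}{=}(r-s)\,\mathbb E[1-T;\ p>r].
\end{aligned}
$$

Here (a) holds because $p'$ is uniform and independent of $(Z,Y)$. Each step (b) is Lemma 1, applied to a nonnegative integrand supported on $\{p<p'\}$. Step (c) is (6), with its right side restricted to $p'>r$.

Divide by $r-s$ and add $\mathbb E[T;\,p>r]$ to both sides. This gives $\mathbb E\,T\ge\Pr\{p>r\}$, and so

$$\beta_{1-s}(Q\times Q_Y,\;QW)\ \ge\ \Pr\{p>r\}. \tag{7}$$

As $r\downarrow s$, the right side tends to $\Pr\{p>s\}=F(R)$. ∎

Taking the infimum over $Q$ shows that, in the matched case, the bound of Theorem 2 is exactly the minimax meta-converse

$$\varepsilon\ge\inf_Q\sup_{Q_Y}\beta_{1-1/M}(Q\times Q_Y,\;QW).$$

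## VI. Discussion and Further Research

The proof describes good output distributions operationally. For $0\le R'<R$, run the channel and keep its output whenever $R'\le-\log p<R$. In the matched case, if this event has positive probability, (7) shows that the law of the kept output gives a value of $\beta_{1-e^{-R}}$ between $F(R')$ and $F(R)$. Whether this helps in evaluating the converse by simulation remains to be studied.

The threshold proofs in [2] and [3] also exhibit a maximizing $Q_Y$, and they remain the direct route to its closed form. The identity itself does not need a maximizer. The appendix obtains one as the limit of the conditioned laws.

The match between metric and channel enters only through Lemma 1. For a general metric $F(R)$ is still at least the supremum in (1), but equality can fail. For example, take a noiseless channel with $M\ge2$ equiprobable inputs and $R=\log M$. The supremum is $0$, while a constant metric gives $F(R)=1-1/M$.

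## Appendix: The Supremum Is Attained

We keep the assumptions of Theorem 3. If $F(R)=0$, every $Q_Y$ is optimal, so let $F(R)>0$, and hence $s<1$. Write $Q_Y^{(r)}$ for the distribution in (7).

Let $g_r(y)$ be the $\rho$-average of $W(y|x)$ over the set $\{z:s<p(z,y)\le r\}$, which has measure $r-s$. By Proposition 1, lowering $r$ removes the smallest likelihoods from this average. So $g_r$ increases to a limit $g$ as $r\downarrow s$. By the same ordering, $g(y)$ is at most the average over $\{z:p(z,y)\le s\}$, and thus at most $s^{-1}\int W(y|x)Q(dx)$. Hence

$$0<\frac{F(R)}{1-s}=\int g_1\,d\mu\le\int g_r\,d\mu\le\int g\,d\mu\le\frac1s .$$

The density of $Q_Y^{(r)}$ is proportional to $g_r$. By monotone convergence, $Q_Y^{(r)}$ therefore converges in total variation to the distribution $Q_Y^*$ with density proportional to $g$.

Let $T$ have mean at least $1-s$ under $Q\times Q_Y^*$, and let $0<\theta<1$. The test $\theta+(1-\theta)T$ has mean at least $1-s+\theta s$ under the same law. It thus meets the constraint for $Q_Y^{(r)}$ whenever $r$ is close enough to $s$, and (7) gives

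$$\theta+(1-\theta)\,\mathbb E_{QW}T\ \ge\ \Pr\{p>r\}.$$

Letting $r\downarrow s$ and then $\theta\downarrow0$ yields $\mathbb E_{QW}T\ge F(R)$. So $Q_Y^*$ attains the supremum. ∎
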